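# A SERIES TEST FOR THE ALMOST SURE UNIFORM RATES OF DENSITY ESTIMATORS UNDER PREDICTIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider stationary causal processes in $\mathbb R^d$ whose predictive dependence measure, taken in a Sobolev norm of order $s\ge0$, accumulates at most like $n^2w_n$, where $w_n\downarrow0$ is regularly varying with index in $(-1,0]$. For marginal densities in a given Hölder ball, we determine all monotone uniform rates that some estimator attains almost surely for every such process. They are the rates that are no faster than the optimal rate for independent data and pass an explicit series test. One kernel estimator, which uses the Hölder ball but no information on the dependence, attains all of them. The underlying bound, for compactly supported kernels and bounded marginal densities, sharpens a theorem of Xiao and Yin and needs neither moments nor bounded conditional densities.

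2020 AMS *Mathematics subject classification.* Primary 62G07, 60F15, Secondary 60G10, 62C20.

*Keywords and phrases.* Density estimation, long-range dependence, predictive dependence measure, series test, law of the logarithm.

**1. Introduction.** Let $\{\varepsilon_n\}_{n\in\mathbb Z}$ be independent and identically distributed (iid), put $\mathcal F_n=(\dots,\varepsilon_{n-1},\varepsilon_n)$, and let

$$X_n=J(\mathcal F_n)\in\mathbb R^d\tag{1.1}$$

for a measurable function $J$. We ask how fast the marginal density $f$ can be recovered from $X_1,\dots,X_n$, uniformly on $\mathbb R^d$ and with probability one. The kernel estimator with bandwidth $b$ is

$$f_{n,b}(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad K_b(x)=b^{-d}K(x/b),\tag{1.2}$$

and its mean is $K_b*f$.

For iid data, Stute **[16]** and Giné and Guillou **[7]** found the exact almost sure size of the uniform deviation, and Einmahl and Mason **[5]** gave bounds that are uniform in the bandwidth. The optimal rate for smoothness $r$ is $(\log n/n)^{r/(2r+d)}$, a result that goes back to Khas'minskii **[10]**. For mixing processes, see Neumann **[15]** and Hansen **[9]**. Long memory adds a further term to the error. Hall and Hart **[8]** and Wu and Mielniczuk **[19]** studied this term for linear processes, and Liu and Wu **[13]** described its effect on the limit law of the maximal deviation.

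The closest results to ours use the predictive dependence measures of Wu **[17]**. Wu, Huang and Huang **[18]** proved an almost sure uniform bound, which Xiao and Yin **[20**, Theorem 3.1**]** refined as follows. Let $d=1$. Assume that the one-step conditional density is bounded by a constant, that $X_1$ has a finite moment of some positive order, and that $f''$ is bounded and continuous. Let $K$ be a compactly supported Hölder kernel with $\int uK(u)\,du=0$. Suppose that the accumulated dependence measures of the conditional densities and of their derivatives are $O(n^\alpha l(n))$, with $1\le\alpha\le2$ and $l$ slowly varying. Then, for $b_n\to0$ with $\log n=o(nb_n)$,

$$\|f_{n,b_n}-f\|_\infty=O_{\rm a.s.}\Big(\sqrt{\frac{\log n}{nb_n}}+b_n^2\Big)+o_{\rm a.s.}\big(n^{\alpha/2-1}l^{1/2}(n)\sqrt{\log n}\,\log\log n\big).\tag{1.3}$$

The last term can be omitted if $\alpha<6/5$.

We find the optimal form of this bound. Theorem 3.1 replaces the last term by any monotone rate that passes a series test. It holds in every dimension and for data-dependent bandwidths. It needs a bounded marginal density, but no moments and no bound on the conditional densities. Dependence may be measured in any Sobolev norm of order $s\ge0$, at an explicit price when $s\le d/2$. Under short-range dependence, $s=0$ costs nothing. For one-step conditional densities, uniformly continuous $f$ and polynomially small bandwidths, we also obtain the exact constant in the first term.

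Theorem 3.6 shows that, over our classes with $1<\alpha\le2$, the series test is necessary for *every* estimator. For example, in the setting of (1.3) with $6/5<\alpha<2$, a monotone rate $n^{\alpha/2-1}l^{1/2}(n)\psi(n)$ can be guaranteed if and only if $\sum_n1/(n\psi^2(n))<\infty$. For $\alpha=2$ and $l(n)=(\log n)^{-a}$, $a>0$, the factor $\sqrt{\log n}$ in (1.3) disappears altogether.

Several tools are borrowed. The split into a martingale and a predictable part comes from **[18, 19]**. Lemma 3.3 combines a dyadic maximal inequality, as in **[14]**, with the known device of applying the ergodic maximal inequality to block averages; see, e.g., **[6]**. Lemma 3.5 adapts a moment argument from branching random walks **[2]**. The bandwidth rule is a variant of Lepskii's method **[12]**. Randomizing the parameter to find a single bad distribution is in the spirit of **[1]**.

**2. Conditions and notation.** For a function $u$ on $\mathbb R^d$, let $\|u\|_\infty=\sup|u|$ and $\|u\|_2^2=\int u^2$. If $u$ is integrable with Fourier transform $\hat u$, and $s\ge0$, put

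$$|u|_s^2=(2\pi)^{-d}\int(1+|t|^2)^s|\hat u(t)|^2\,dt.$$

For $r>0$ and $k=\lceil r\rceil-1$, let $[u]_r$ be the largest $(r-k)$-Hölder constant of the partial derivatives of $u$ of order $k$. For a random variable $Z$, put $\|Z\|=(E|Z|^2)^{1/2}$. The letter $C$ stands for nonrandom constants that may differ between occurrences. We write $a_n\downarrow0$ when $a_n$ is positive, nonincreasing and tends to zero.

Let $p_k(\cdot|\mathcal F_i)$ be the conditional density of $X_{i+k}$ given $\mathcal F_i$. If it exists for $k=m$, it exists for all $k\ge m$. Let $\overline K^\delta(u)$ and $\underline K^\delta(u)$ be the supremum and infimum of $K$ on the open ball of radius $\delta$ about $u$.

**Condition 2.1.**

(i) The density $p_m(\cdot|\mathcal F_0)$ exists for some fixed $m\ge1$, and $f$ is bounded.

(ii) $K$ is a bounded Borel function with bounded support and $\int K=1$. For some $0<\tau\le1$, we have $\int(\overline K^\delta-\underline K^\delta)=O(\delta^\tau)$ as $\delta\to0$.

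(iii) $[f]_r\le L$, and $\int u^\nu K(u)\,du=0$ for all multi-indices with $1\le|\nu|<r$.

Condition (ii) covers compactly supported Hölder kernels and the uniform kernel. We put $\kappa=\int K^2$. Under (ii) and (iii), Taylor's formula gives

$$\|K_b*f-f\|_\infty\le\beta b^r,\tag{2.1}$$

where $\beta>0$ depends only on $K$, $r$ and $L$.

Let $\mathcal F_i^*$ be $\mathcal F_i$ with $\varepsilon_0$ replaced by an independent copy $\varepsilon_0'$, and let $X_i^*=J(\mathcal F_i^*)$. Set $\vartheta_s(k)=0$ for $k<0$, and define

$$\vartheta_s(k)^2=E\big|p_{m+k}(\cdot|\mathcal F_0)-p_{m+k}(\cdot|\mathcal F_0^*)\big|_s^2\quad(k\ge0),\qquad
\Lambda_s(n)=\sum_{j\in\mathbb Z}\Big(\sum_{k=1-j}^{n-j}\vartheta_s(k)\Big)^2.$$

For $d=m=s=1$, Plancherel's identity shows that $\Lambda_1(n)$ agrees, up to a factor of two, with the quantity $\overline\Theta_2(n)+\overline\Psi_2(n)$ that is assumed to be $O(n^\alpha l(n))$ in (1.3). Our long-range assumption is

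$$\Lambda_s(n)=O(n^2w_n),\qquad w_n=n^{\alpha-2}l(n)\downarrow0,\qquad1<\alpha\le2,\tag{2.2}$$

with $l$ slowly varying.

Monotonicity of $w_n$ is no restriction. Indeed, $\Lambda_s^{1/2}$ is nondecreasing and subadditive, so $\Lambda_s(n)/n^2\le4\Lambda_s(k)/k^2$ for $k\le n$. Hence $n^{\alpha-2}l(n)$ may be replaced by its running minimum, which is regularly varying with the same index.

Since $nw_n$ is regularly varying with positive index, we have $w_n\le Cw_{2n}$ and

$$\max_{j\le n}(jw_j)^{1/2}+\sum_{j\ge0:\,2^j\le n}(2^jw_{2^j})^{1/2}+\sum_{j=1}^n(w_j/j)^{1/2}\le C(nw_n)^{1/2}.\tag{2.3}$$

If $\vartheta_s(k)\le t_k$ for a nonincreasing sequence $(t_k)_{k\ge0}$, then separating the inner sums that start before $n$ from the others gives

$$\Lambda_s(n)\le2n\Big(\sum_{k=0}^{2n}t_k\Big)^2+n^2\sum_{k\ge n}t_k^2.\tag{2.4}$$

Finally, for $0<b\le1$, let

$$\omega_s(b)=\begin{cases}b^{s-d/2},&s<d/2,\\ \sqrt{\log(e/b)},&s=d/2,\\ 1,&s>d/2.\end{cases}$$

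**3. Main results.**

**3.1. Oscillations of kernel density estimators.**

**Theorem 3.1.** *Assume Condition* 2.1 (i)–(ii) *and* (2.2). *Let $\eta_n\downarrow0$ satisfy*

$$\sum_{n=1}^\infty\frac{w_n-w_{n+1}}{\eta_n^2}<\infty.\tag{3.1}$$

*With probability one, the following statements hold simultaneously for all sequences $b_n\in(0,1]$ with $nb_n^d\ge\log n$.*

(i) *We have*

$$\|f_{n,b_n}-K_{b_n}*f\|_\infty=O\Big(\sqrt{\frac{\log n}{nb_n^d}}\Big)+o\big(\omega_s(b_n)\eta_n\big).\tag{3.2}$$

(ii) *If $m=1$, $f$ is uniformly continuous, $nb_n^d/\log n\to\infty$ and $b_n=O(n^{-c})$ for some $c>0$, then*

$$\|f_{n,b_n}-K_{b_n}*f\|_\infty=(1+o(1))\sqrt{\frac{2\kappa\|f\|_\infty\log b_n^{-d}}{nb_n^d}}+o\big(\omega_s(b_n)\eta_n\big).\tag{3.3}$$

*If* (2.2) *is replaced by $\Lambda_0(n)=O(n)$, both statements hold without their last terms.*

Under Condition 2.1 (iii), adding $O(b_n^r)$ to (3.2) gives a bound for $\|f_{n,b_n}-f\|_\infty$.

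**Remark 3.2.** For $\epsilon>0$, let $\chi(w)^2=w\log(1/w)(\log\log(1/w))^{1+2\epsilon}$. Near zero, $\chi$ is increasing and $\chi^{-2}$ is integrable. So (3.1) holds if $\eta_n=\chi(w_n)$ for large $n$. Since $\log(1/w_n)=O(\log n)$, the case $d=1$, $r=2$ gives (1.3) with $(\log\log n)^{1/2+\epsilon}$ in place of $\log\log n$, and with any $s>1/2$ in place of $s=1$.

For $1\le\alpha<6/5$, increase $\alpha$ slightly. The last term is then absorbed, because $\sqrt{\log n/(nb)}+b^2\ge(\log n/n)^{2/5}$. The only other case of (1.3) has $\alpha=2$ and $l$ bounded away from zero. There the rate in (1.3) diverges, and the bound follows from (3.12) below and the ergodic theorem.

To prepare the proof, put $g_i=p_m(\cdot|\mathcal F_{i-m})$. This is a stationary ergodic sequence. Let

$$H_n=\sum_{i=1}^n(g_i-f),\qquad\zeta_n=\frac1n\max_{k\le n}|H_k|_s,\qquad h_{x,b}(y)=K\Big(\frac{x-y}b\Big),$$

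and, for bounded $h$,

$$M_n(h)=\sum_{i=1}^n\Big(h(X_i)-\int hg_i\Big),\qquad V_n(h)=\sum_{i=1}^n\int h^2g_i.$$

Suppose that $|h|\le C$ and that $h$ vanishes outside a set of measure $Cb^d$. Then $|\hat h|\le Cb^d$ and $\int|\hat h|^2\le Cb^d$, so

$$\int\frac{|\hat h(t)|^2\,dt}{(1+|t|^2)^s}\le Cb^{2d}\int_{|t|\le1/b}\frac{dt}{(1+|t|^2)^s}+Cb^{d+2s}\le Cb^{2d}\omega_s(b)^2.$$

The same holds for $h^2$. By the Cauchy–Schwarz inequality, for such $h$ and $k\le n$,

$$\Big|\int hH_k\Big|+\Big|V_k(h)-k\int h^2f\Big|\le Cnb^d\omega_s(b)\zeta_n.\tag{3.4}$$

In particular,

$$\sup_x\Big|f_{n,b}(x)-K_b*f(x)-\frac{M_n(h_{x,b})}{nb^d}\Big|\le C\omega_s(b)\zeta_n.\tag{3.5}$$

**Lemma 3.3.** *Assume Condition* 2.1 (i).

(i) *We have $E|H_n|_s^2\le\Lambda_s(n)$.*

(ii) *Under* (2.2) *and* (3.1), *$\zeta_n=o_{\rm a.s.}(\eta_n)$.*

(iii) *If $s=0$ and $\Lambda_0(n)=O(n)$, then $\zeta_n=O_{\rm a.s.}(\sqrt{\log\log n/n})$.*

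*Proof.* (i) Let $\mathcal P_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$. For each $t$, the bounded variable $\hat g_i(t)-\hat f(t)$ is the orthogonal sum $\sum_j\mathcal P_j\hat g_i(t)$. Every square integrable $\xi(\mathcal F_0)$ satisfies $2\|\mathcal P_0\xi(\mathcal F_0)\|^2=\|\xi(\mathcal F_0)-\xi(\mathcal F_0^*)\|^2$. Integration in $t$ therefore gives

$$E|\mathcal P_jg_i|_s^2=\tfrac12\vartheta_s(i-m-j)^2,\qquad E|H_n|_s^2=\sum_jE|\mathcal P_jH_n|_s^2.\tag{3.6}$$

Now apply Minkowski's inequality to each $\mathcal P_jH_n$.

(ii) For $k\le2^q$, the interval $(0,k]$ is a union of dyadic intervals of distinct lengths. By (i), stationarity and (2.3),

$$\Big\|\max_{k\le2^q}|H_k|_s\Big\|\le\sum_{j=0}^q2^{(q-j)/2}\Lambda_s(2^j)^{1/2}\le C2^qw_{2^q}^{1/2}.$$

Fix $N$ and put $R_i=\max_{k\le N}|H_{iN+k}-H_{iN}|_s$ for $i\ge0$. This sequence is stationary, and $\|R_0\|\le CNw_N^{1/2}$. For $n\ge N$ we have $\lceil n/N\rceil\le2n/N$, so

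$$\zeta_n\le\frac2N\sup_{q\ge1}\frac1q\sum_{i<q}R_i.$$

By the dominated ergodic theorem, this supremum has norm at most $2\|R_0\|$. Hence

$$E\sup_{n\ge N}\zeta_n^2\le Cw_N.\tag{3.7}$$

Let $N_k=\min\{n:\eta_n\le2^{-k}\}$ for $k\ge1$. Then

$$\sum_k4^kw_{N_k}=\sum_n(w_n-w_{n+1})\sum_{k:N_k\le n}4^k\le\frac43\sum_n\frac{w_n-w_{n+1}}{\eta_n^2}<\infty.$$

By (3.7), $2^k\sup_{n\ge N_k}\zeta_n\to0$ almost surely. This proves (ii), since $\eta_n>2^{-k-1}$ for $N_k\le n<N_{k+1}$.

(iii) Since $\Lambda_0(2n)\ge n(\sum_{k<n}\vartheta_0(k))^2$, we have $\sum_k\vartheta_0(k)<\infty$. We use the following case of Cuny **[4**, Theorem 2.10**]**. If $Y_i=Y(\mathcal F_i)$ is centered and square integrable in a separable Hilbert space, and $\sum_j(E|\mathcal P_jY_0|^2)^{1/2}<\infty$, then $|Y_1+\dots+Y_n|=O_{\rm a.s.}(\sqrt{n\log\log n})$. By (3.6), this applies to $Y_i=g_i-f$ in $L^2(\mathbb R^d)$. □

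If $\Lambda_0(1)<\infty$, part (i) and the boundedness of $f$ give

$$E\|g_1\|_2^2<\infty.\tag{3.8}$$

This will serve in place of a bound on the conditional density.

Let $\mathcal H_n$ consist of the functions $h_{x,b}$ and $h_{x,b}-h_{x',b'}$ with $b,b'\in[1/n,1]$ and $|x-x'|\le1$. They are bounded by $B=2\|K\|_\infty$.

**Lemma 3.4.** *Assume Condition* 2.1 (i)–(ii) *and* (3.8). *Almost surely, for all large $n$,*

$$|M_k(h)-M_j(h)|\le C\lambda\big(V_k(h)-V_j(h)\big)+C\lambda^{-1}\log n$$

*for all $h\in\mathcal H_n$, $0\le j\le k\le n$ and $1/n\le\lambda\le1$.*

*Proof.* For $|h|\le B$ and real $\lambda$, Taylor's formula gives

$$E\big(e^{\lambda h(X_i)}\big|\mathcal F_{i-m}\big)\le\exp\Big(\lambda\int hg_i+\frac{\lambda^2}2e^{|\lambda|B}\int h^2g_i\Big).\tag{3.9}$$

Let $|\lambda|\le1$, and let $i$ run through one residue class modulo $m$ in $(j,k]$. Divide each $e^{\lambda h(X_i)}$ by the right side of (3.9). The running products of these ratios form a positive supermartingale.

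Suppose that $h$ vanishes outside $S$. Stop at the first index of the class at which the running sum of $\mathbf 1_S(X_i)+\int_Sg_i$ is at least $1$. By Markov's inequality, such an index exists with probability at most $2nP(X_1\in S)$. Up to and including that index, or throughout if there is none, the supermartingale is at most $e^{3B}$. By optional stopping, for $y\ge0$ its final value exceeds $e^{3B+y}$ with probability at most $2nP(X_1\in S)e^{-y}$. Combining the $m$ classes and both signs, we get, for $0<\lambda\le1$,

$$P\Big(|M_k(h)-M_j(h)|>\frac{e^B\lambda}2\big(V_k(h)-V_j(h)\big)+\frac{m(3B+y)}\lambda\Big)\le4mnP(X_1\in S)e^{-y}.\tag{3.10}$$

Next, let $|x-x'|\le\delta b'$ and $|b/b'-1|\le\delta\le1/2$. Since $K$ has bounded support, both $h_{x,b}$ and $h_{x',b'}$ lie between $\underline K^{C\delta}((x'-\cdot)/b')$ and $\overline K^{C\delta}((x'-\cdot)/b')$. The squared $L^2$ distance between these two envelopes is at most $Cb^d\delta^\tau$. In particular,

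$$\|h_{x,b}-h_{x',b'}\|_2^2\le Cb^d\delta^\tau.\tag{3.11}$$

Take $\delta$ to be a small multiple of $n^{-4/\tau}$. For each unit lattice cube $Q$, the members of $\mathcal H_n$ with $x\in Q$ are then covered by at most $n^D$ brackets $[h^-,h^+]$, where $D$ is a constant. These brackets satisfy $|h^\pm|\le B$ and $\|h^+-h^-\|_2\le n^{-2}$, and they vanish outside a neighborhood $S_Q$ of $Q$ of fixed width. Note that $\sum_QP(X_1\in S_Q)\le C$.

Apply (3.10) with $y=(D+6)\log n$ to all cubes, all $h^\pm$, all $j,k$, and all dyadic $\lambda\in[1/n,1]$. The total probability is summable in $n$. By the Borel–Cantelli lemma, the assertion holds for the functions $h^\pm$ and dyadic $\lambda$, and hence for all $\lambda\in[1/n,1]$.

By (3.8) and the ergodic theorem, $\sum_{i\le n}\|g_i\|_2=O_{\rm a.s.}(n)$. Thus $\sum_{i\le n}\int(h^+-h^-)g_i\le1$ for all brackets when $n$ is large. For $h^-\le h\le h^+$, the increments over $(j,k]$ then satisfy

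$$M(h^-)-1\le M(h)\le M(h^+)+1,\qquad V(h^\pm)\le V(h)+2B.$$

The lemma follows. □

The lower bound in (3.3) rests on the next lemma. Put $U_n(h)=V_n(h)-\sum_{i\le n}(\int hg_i)^2$.

**Lemma 3.5.** *Let $m=1$ and $0<\epsilon<1$. There are $\delta\in(0,\epsilon)$ and $C_\epsilon$ with the following property. Let $h_1,\dots,h_N$, $N\ge2$, be bounded by $B$ and have disjoint supports, and let $B^2\log N\le\delta^2v$. Then the event*

$$G=\big\{M_n(h_j)\le(1-\epsilon)\sqrt{2v\log N},\ \ U_n(h_j)\ge(1-\delta)v,\ \ V_n(h_j)\le v\ \text{ for all }j\big\}$$

*has probability at most $C_\epsilon N^{-\delta}$.*

*Proof.* Put $h_{ij}=h_j\mathbf 1\{V_i(h_j)\le v\}$. This function is $\mathcal F_{i-1}$-measurable, and $\sum_i\int h_{ij}^2g_i\le v$. Let $M_j'$ and $U_j'\le v$ be the sums $M_n(h_j)$ and $U_n(h_j)$ formed with $h_{ij}$ in the $i$th term.

For $0<\lambda\le\lambda_0:=\sqrt{2\log N/v}$, consider the mean one martingales

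$$\mathcal E_{kj}(\lambda)=\prod_{i\le k}\frac{e^{\lambda h_{ij}(X_i)}}{E(e^{\lambda h_{ij}(X_i)}|\mathcal F_{i-1})}.$$

We have $\lambda B\le\sqrt2\,\delta$. For small $\delta$, a centered variable $\xi$ with $|\xi|\le2B$ satisfies $\log Ee^{\lambda\xi}=\frac12\lambda^2E\xi^2(1+O(\delta))$. Therefore, with an absolute implied constant,

$$\log\mathcal E_{nj}(\lambda)=\lambda M_j'-\tfrac12\lambda^2U_j'+O(\delta\log N).$$

Now fix $\lambda=(1-\epsilon/2)\lambda_0$, $\mu=(1-\epsilon)\lambda_0$ and $q=\lambda_0/\lambda\in(1,2)$. The last display gives $\mathcal E_{nj}(\lambda)^q\le\mathcal E_{nj}(\lambda_0)N^{\epsilon/2+C\delta}$.

Let $W_k=\sum_j\mathcal E_{kj}(\lambda)$. Up to an $\mathcal F_{i-1}$-measurable term, $W_i$ equals

$$\sum_j\mathcal E_{i-1,j}(\lambda)\,\frac{e^{\lambda h_{ij}(X_i)}-1}{E(e^{\lambda h_{ij}(X_i)}|\mathcal F_{i-1})},$$

and at most one summand is nonzero. So the sum of the conditional variances of $W$ satisfies

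$$\langle W\rangle_n\le C\lambda^2\sum_{i,j}\mathcal E_{i-1,j}(\lambda)^2\int h_{ij}^2g_i\le C\log N\sum_j\max_{i\le n}\mathcal E_{ij}(\lambda)^2.$$

We use the inequality $E|W_n-W_0|^q\le C_qE\langle W\rangle_n^{q/2}$, valid for $0<q\le2$ **[3]**. Together with the subadditivity of $t^{q/2}$ and Doob's inequality, it yields

$$E|W_n/N-1|^q\le C_\epsilon(\log N)N^{1-q+\epsilon/2+C\delta}\le C_\epsilon(\log N)N^{-\epsilon^2/4+C\delta},$$

because $q\ge1+\epsilon/2+\epsilon^2/4$.

On $G$ we have $M_j'\le\mu v$ and $U_j'\ge(1-\delta)v$, so

$$\log\frac{\mathcal E_{nj}(\lambda)}{\mathcal E_{nj}(\mu)}\le-\tfrac12(\lambda-\mu)^2v+C\delta\log N=\Big(-\frac{\epsilon^2}4+C\delta\Big)\log N.$$

Hence $E(W_n\mathbf 1_G)\le N^{1-\epsilon^2/4+C\delta}$. Since $P(G)\le P(W_n\le N/2)+2E(W_n\mathbf 1_G)/N$, it remains to take $\delta$ small. □

*Proof of Theorem* 3.1. (i) By (3.4), $V_n(h_{x,b})\le Cnb^d(1+\omega_s(b)\zeta_n)$. Apply Lemma 3.4 with $\lambda=\sqrt{\log n/(nb^d)}$, and then (3.5). Almost surely, for all large $n$ and all $b\le1$ with $nb^d\ge\log n$,

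$$\|f_{n,b}-K_b*f\|_\infty\le C\sqrt{\frac{\log n}{nb^d}}+C\omega_s(b)\zeta_n.\tag{3.12}$$

Lemma 3.3 (ii) now gives (3.2).

(ii) Put $t(n,b)=(2\kappa\|f\|_\infty nb^d\log b^{-d})^{1/2}$, and fix a rational $c>0$. We claim that, almost surely,

$$\sup_x|M_n(h_{x,b})|/t(n,b)\longrightarrow1\tag{3.13}$$

along every sequence of pairs $(n,b)$ such that

$$n\to\infty,\qquad b\le n^{-c},\qquad nb^d/\log n\to\infty,\qquad\omega_s(b)\zeta_n\to0.$$

*Reduction to a grid.* Fix a small rational $\gamma>0$. Let $n'\le n$ and $b'\le b$ be the largest numbers of the forms $\lfloor(1+\gamma)^j\rfloor$ and $(1+\gamma)^{-k}$. A uniformly continuous density vanishes at infinity, so there is $T$ with $f(y)\le\gamma$ for $|y|\ge T-1$. Consider

$$M_n(h_{x,b})\ \ (|x|>T),\qquad M_n(h_{x,b})-M_{n'}(h_{x,b}),\qquad M_{n'}(h_{x,b}-h_{x',b'})\ \ (|x-x'|\le\gamma b').$$

By (3.4) and (3.11), the corresponding increments of $V$ are at most $(C\gamma^\tau+o(1))nb^d$. Apply Lemma 3.4 with $\lambda=\gamma^{-\tau/2}\sqrt{\log n/(nb^d)}$. Since $b\le n^{-c}$, all three quantities are eventually at most $C\gamma^{\tau/2}t(n,b)$ in absolute value, with $C$ independent of $\gamma$. Also $t(n',b')/t(n,b)=1+O(\gamma)$ eventually.

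For each $\delta>0$, the sum of $(b')^\delta$ over all grid pairs with $b'\le(n')^{-c}$ is finite. So events of probability $O((b')^\delta)$ almost surely occur for only finitely many such pairs.

*Upper bound.* Put $v=\kappa\|f\|_\infty n'(b')^d$, $\ell=\log((b')^{-d})$ and $\lambda=\sqrt{2\ell/v}$. Take a $\gamma b'$-net of $\{|x|\le T\}$ with $O((b')^{-d})$ points $x'$. By (3.9) and Markov's inequality, outside an event of probability $O((b')^{d\gamma})$, all net points satisfy

$$|M_{n'}(h_{x',b'})|\le\tfrac12\lambda e^{\lambda B}V_{n'}(h_{x',b'})+(1+\gamma)\ell/\lambda.$$

Along our sequence $\lambda\to0$, and $V_{n'}(h_{x',b'})\le(1+o(1))v$ by (3.4). The right side is thus at most $(1+\gamma+o(1))t(n',b')$.

*Lower bound.* Take $\delta$ from Lemma 3.5 with $\epsilon=\gamma$, and choose a ball on which $f\ge(1-\delta/3)\|f\|_\infty$. For small $b'$, choose $N\asymp(b')^{-d}$ functions $h_j=h_{x_j,b'}$ with disjoint supports in this ball. By (3.4),

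$$(1-\delta/3-o(1))v\le V_{n'}(h_j)\le(1+o(1))v.$$

For each integer $D\ge1$, the Cauchy–Schwarz inequality gives

$$\sum_{i\le n'}\Big(\int h_jg_i\Big)^2\le\kappa(b')^d\sum_{i\le n'}\Big(CD^2(b')^d+\int g_i^2\mathbf 1_{\{g_i>D\}}\Big).$$

Apply the ergodic theorem and then let $D\to\infty$, using (3.8). This shows that $U_{n'}(h_j)=V_{n'}(h_j)-o(v)$ uniformly in $j$.

Hence the restriction on $\log N$ and the two variance requirements of Lemma 3.5 eventually hold with $(1+\delta/3)v$ in place of $v$. The exceptional event in that lemma has probability $O((b')^{d\delta})$. Consequently,

$$\max_jM_{n'}(h_j)\ge(1-\gamma-o(1))t(n',b').$$

Letting $\gamma\to0$ proves (3.13).

Now let $b_n$ be as in (ii). Every subsequence has a further subsequence on which $\omega_s(b_n)\zeta_n$ either tends to zero or is bounded away from zero. In the first case, (3.3) follows from (3.13), (3.5) and Lemma 3.3. In the second case, by (3.12), the left side and the first term on the right side of (3.3) are both $O(\omega_s(b_n)\zeta_n)=o(\omega_s(b_n)\eta_n)$. This proves (ii).

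Finally, suppose that $\Lambda_0(n)=O(n)$, and take $s=0$. Lemma 3.3 (iii) gives $\omega_0(b_n)\zeta_n=O(\sqrt{\log\log n/(nb_n^d)})$, which is negligible in both arguments. □

**3.2. Attainable rates.** Fix $r,L>0$, $s\ge0$ and a sequence $w_n$ as in (2.2). Let $\mathcal C$ be the class of processes (1.1) that satisfy Condition 2.1 (i), $[f]_r\le L$ and $\Lambda_s(n)=O(n^2w_n)$.

An *estimator* is any sequence of functions $\tilde f_n(x)=\tilde f_n(x;X_1,\dots,X_n)$ that are measurable in the data. It *attains* the rate $\rho_n$ if $\|\tilde f_n-f\|_\infty=O_{\rm a.s.}(\rho_n)$ for every process in $\mathcal C$. Put

$$b_n^*=(\log n/n)^{1/(2r+d)},\qquad\Gamma(\rho)=\rho/\omega_s(\rho^{1/r})\quad(0<\rho\le1).$$

The function $\Gamma$ is increasing, and $\Gamma(A\rho)\le A^{1+d/(2r)}\Gamma(\rho)$ for $1\le A\le1/\rho$.

Let $K$ satisfy Condition 2.1 (ii)–(iii), and let $\beta$ be as in (2.1). For $n\ge2$, start from $b=1$ and replace $b$ by $b/2$ as long as

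$$b/2\ge b_n^*\qquad\text{and}\qquad\|f_{n,b}-f_{n,b/2}\|_\infty\le4\beta b^r.$$

Call the final value $\hat b_n$. This rule does not use $m$, $s$ or $w_n$.

**Theorem 3.6.** *Let $1\ge\rho_n\downarrow0$. The following statements are equivalent.*

(a) *Some estimator attains the rate $\rho_n$.*

(b) *The estimator $f_{n,\hat b_n}$ attains the rate $\rho_n$.*

(c) *We have*

$$\liminf_{n\to\infty}\rho_n\Big(\frac n{\log n}\Big)^{r/(2r+d)}>0\qquad\text{and}\qquad\sum_{n=1}^\infty\frac{w_n-w_{n+1}}{\Gamma(\rho_n)^2}<\infty.\tag{3.14}$$

*If* (c) *fails, then for every estimator there is a process in $\mathcal C$ such that*

$$\limsup_{n\to\infty}\|\tilde f_n-f\|_\infty/\rho_n=\infty\quad\text{almost surely}.\tag{3.15}$$

*This process is bounded, has $m=1$, and has a uniformly bounded one-step conditional density. If $d=s=1$ and $r=2$, then $f''$ is also bounded and continuous.*

The last two sentences show that the lower bound already holds under the assumptions of (1.3).

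**Remark 3.7.** If $\alpha<2$, then $w_n\asymp\sum_{j\ge n}w_j/j$. Summation by parts shows that $w_n-w_{n+1}$ may then be replaced by $w_n/n$ in (3.1) and (3.14). Substitution in (3.14) gives the following special cases.

1. Let $s>d/2$ and $1+d/(2r+d)<\alpha<2$. A rate $\rho_n=n^{\alpha/2-1}l^{1/2}(n)\psi(n)\downarrow0$ is attainable if and only if $\sum_n1/(n\psi^2(n))<\infty$. (Convergence forces $w_n=O(\rho_n^2)$, which gives the first half of (3.14).) In particular, $\psi(n)=\sqrt{\log n}\,(\log\log n)^\gamma$ works exactly when $\gamma>1/2$.

2. Let $s>d/2$ and $w_n=(\log(n+1))^{-a}$ with $a>0$. The rate $(\log n)^{-a/2}(\log\log n)^\gamma$ is attainable exactly when $\gamma>1/2$. For $a\le1$, the bound (1.3) does not even give consistency.

3. Let $w_n=n^{\alpha-2}$ with $1<\alpha<2$. The iid rate $(\log n/n)^{r/(2r+d)}$ is attainable if and only if
$$\alpha<1+\frac{\min(2s,d)}{2r+d}.$$
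Thus no estimator can move the threshold $6/5$ in (1.3), and half a derivative is exactly what is needed to keep it.

These are statements about the whole class, and a particular process may allow faster rates.

Theorem 3.6 excludes $\alpha=1$. If $\Lambda_s(n)=O(nl(n))$, the iid rate is attainable when $s>0$, by case 3, and when $l$ is bounded, by Theorem 3.1. We do not determine the exact rates when $\alpha=1$, $s=0$ and $l$ is unbounded.

For the proof, fix a smooth function $\phi$ supported in the unit ball, with $\int\phi=0$ and $\phi(0)=\|\phi\|_\infty=1$.

**Lemma 3.8.** *Let $0<a_k\le k2^{-k}$ for $k\ge1$. There are points $x_k$ and smooth functions $u_k$, with integral zero and supported in a common ball, such that*

$$u_k(x_k)=\|u_k\|_\infty=a_k,\qquad|u_k|_s\le C\Gamma(a_k),\qquad\sup_{|\sigma_k|\le1}\Big[\sum_k\sigma_ku_k\Big]_r<\infty.$$

*Proof.* If $s>d/2$, take $u_k=a_k\phi$ and $x_k=0$.

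If $s<d/2$, put $b_k=a_k^{1/r}$ and $u_k=a_k\phi((\cdot-x_k)/b_k)$. Since $\sum b_k<\infty$, the supports can be placed disjointly in one ball. Scaling gives $|u_k|_s\le Ca_kb_k^{d/2-s}=C\Gamma(a_k)$ and $[u_k]_r=[\phi]_r$. The series of derivatives of order less than $r$ converge uniformly. At most two terms contribute at any pair of points, so the sum has seminorm at most $2[\phi]_r$.

If $s=d/2$, we use the classical example for the failure of the critical Sobolev embedding. Put $I_k=\lceil(2r)^{-1}\log_2(1/a_k)\rceil$, $x_k=0$, and

$$u_k(x)=\frac{a_k}{I_k}\sum_{j=1}^{I_k}\phi(2^jx).$$

Then $[u_k]_r$ and the derivatives of order less than $r$ are $O(a_k2^{rI_k})=O(a_k^{1/2})$, which is summable. The function $S(t)=\sum_{j=1}^{I_k}2^{-jd}|\hat\phi(2^{-j}t)|$ has integral $CI_k$. Since $\hat\phi$ decays rapidly, $S(t)\le C(1+|t|)^{-d}$. Hence $|u_k|_s^2\le Ca_k^2/I_k\le C\Gamma(a_k)^2$. □

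*Proof of Theorem* 3.6. Clearly (b) implies (a).

*Step 1: (c) implies (b).* Lemma 3.3 gives $\zeta_n=o_{\rm a.s.}(\Gamma(\rho_n))$. Let $b_n^\circ$ be the power of two in $[D\rho_n^{1/r},2D\rho_n^{1/r})$, where $D\ge1$ is a constant.

The first term in (3.12) equals $Cb^r(b_n^*/b)^{r+d/2}$. By the first half of (3.14), we can choose $D$ so that, for large $n$, we have $b_n^\circ\ge b_n^*$ and this term is at most $\beta b^r/2$ for all $b\in[b_n^\circ,1]$. For these $b$, the second term is at most $C\omega_s(\rho_n^{1/r})\zeta_n=o_{\rm a.s.}(\rho_n)$. With (2.1), this shows that almost surely, for large $n$,

$$\|f_{n,b}-f\|_\infty\le2\beta b^r\qquad(b_n^\circ\le b\le1).$$

So the halving continues at least to $b_n^\circ$. Summing over the later steps gives

$$\|f_{n,\hat b_n}-f\|_\infty\le2\beta(b_n^\circ)^r+4\beta\sum_{j\ge0}(2^{-j}b_n^\circ)^r=O(\rho_n).$$

It remains to prove (3.15) when (c) fails. Below, $f_0$ is a smooth compactly supported density with $[f_0]_r\le L/2$, bounded away from zero on a ball that carries all the perturbations. It is obtained by dilating a fixed smooth density.

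*Step 2: a family of processes when the series diverges.* For $k\ge1$, let

$$N_k=\min\{n:\rho_n\le2^{-k}\},\qquad\Delta_k=w_{N_k}-w_{N_{k+1}}.$$

Grouping the terms of the series gives $\sum_k\Delta_k/\Gamma(2^{-k})^2=\infty$. Choose $1\le A_k\le k$ tending to infinity so slowly that $a_k=A_k2^{-k}$ still satisfies $\sum_k\Delta_k/\Gamma(a_k)^2=\infty$. Take $u_k$ and $x_k$ from Lemma 3.8, and put

$$\pi_k=\min\{1/2,\ \Delta_k/\Gamma(a_k)^2\},\qquad q_k=1/(2N_k).$$

Then $\sum_k\pi_k=\infty$ and $\pi_k|u_k|_s^2\le C\Delta_k$.

Let $\nu_k$ give mass $\pi_k/2$ to each of $\pm1$ and the remaining mass to $0$. For $i\in\mathbb Z$ and $k\ge1$, take independent variables $\xi_i^k\sim\nu_k$, $R_i^k\sim{\rm Bernoulli}(q_k)$ and $\Upsilon_i\sim{\rm Uniform}(0,1)$. Let $\varepsilon_i$ encode all variables with time index $i$. Define $Z_i^k=\xi_j^k$, where $j\le i$ is the last time with $R_j^k=1$.

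Choose $c>0$ so small that $f_z=f_0+c\sum_kz_ku_k$ is a density with $[f_z]_r\le L$ for every $z\in[-2,2]^{\mathbb N}$. Choose a jointly measurable $F$ such that $F(z,\Upsilon_0)$ has density $f_z$. For $\sigma\in\{-1,0,1\}^{\mathbb N}$, define

$$X_i=F\big((\sigma_k+Z_{i-1}^k)_{k\ge1},\Upsilon_i\big).$$

This is a bounded process of the form (1.1). Its marginal density is $f_\sigma$, and its conditional densities

$$p_{1+j}(\cdot|\mathcal F_0)=f_\sigma+c\sum_k(1-q_k)^jZ_0^ku_k$$

are uniformly bounded.

We check that the process belongs to $\mathcal C$. When $\varepsilon_0$ is replaced by $\varepsilon_0'$, the changes in the $Z_0^k$ are independent and centered, with variances $2\pi_k(1-(1-q_k)^2)$. Therefore

$$\vartheta_s(j)^2=2c^2\sum_k\pi_k|u_k|_s^2(1-q_k)^{2j}\big(1-(1-q_k)^2\big),$$

which is finite and nonincreasing in $j\ge0$. Since $\sum_{k:N_k\ge j}\Delta_k\le w_j$,

$$\sum_{j\ge n}\vartheta_s(j)^2\le C\sum_k\Delta_ke^{-n/N_k}\le C\int_0^\infty e^{-y}w_{\lceil n/y\rceil}\,dy\le Cw_n.$$

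The last step uses $w_{\lceil n/y\rceil}\le C\max(1,y)w_n$, which follows from (2.3). Monotonicity of $\vartheta_s$ now gives $\vartheta_s(j)^2\le Cw_j/j$ for $j\ge1$. By (2.3) and (2.4), $\Lambda_s(n)\le Cn^2w_n$.

*Step 3: every estimator fails on this family.* Draw the $\sigma_k\sim\nu_k$ independently of each other and of the innovations. The data $(X_i)_{i\ge1}$ and the target $f_\sigma$ are functions of the independent blocks

$$\mathcal B_0=(\Upsilon_i)_{i\ge1},\qquad\mathcal B_k=\big(\sigma_k,Z_0^k,(\xi_i^k,R_i^k)_{i\ge1}\big),\quad k\ge1.$$

Define

$$E_k=\{\sigma_k\ne Z_0^k,\ R_i^k=0\text{ for }1\le i<N_k\},\qquad
E_k'=E_k\cap\big\{|\tilde f_{N_k}(x_k)-f_\sigma(x_k)|\ge ca_k/2\big\}.$$

The events $E_k$ are independent, and $P(E_k)\ge2\pi_k(1-\pi_k)(1-q_k)^{N_k}\ge\pi_k/2$.

Exchanging $\sigma_k$ and $Z_0^k$ preserves the probability measure and the event $E_k$. On $E_k$, the exchange leaves $X_1,\dots,X_{N_k}$ unchanged and moves $f_\sigma(x_k)$ by at least $ca_k$. So, of each outcome in $E_k$ and its image, at least one lies in $E_k'$.

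Let $G$ be an event of positive probability determined by $\mathcal B_0,\dots,\mathcal B_{k_0}$. For distinct $j,k>k_0$, it follows that

$$P(E_k'|G)\ge\tfrac12P(E_k),\qquad P(E_j'\cap E_k'|G)\le P(E_j)P(E_k).$$

The Kochen–Stone lemma **[11]** states that events $D_k$ with $\sum P(D_k)=\infty$ satisfy

$$P(D_k\text{ infinitely often})\ge\limsup_n\frac{(\sum_{k\le n}P(D_k))^2}{\sum_{j,k\le n}P(D_j\cap D_k)}.$$

Applied under $P(\cdot|G)$, it gives $P(E_k'\text{ infinitely often}\,|\,G)\ge1/4$. Since $G$ and $k_0$ are arbitrary, Lévy's zero–one law shows that $E_k'$ occurs infinitely often almost surely.

By Fubini's theorem, the same is true for some fixed $\sigma$. On $E_k'$, the error at time $N_k$ is at least $cA_k\rho_{N_k}/2$. This proves (3.15) when the series diverges.

*Step 4: the first half of (3.14) fails.* Choose $2\le n_1<n_2<\cdots$ with $\rho_{n_k}\le4^{-k}b_k^r$, where $b_k=b^*_{n_k}$. For each $k$, choose $I_k\asymp b_k^{-d}$ functions

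$$u_{kj}=2^{-k}b_k^r\phi\big((\cdot-x_{kj})/b_k\big),\qquad1\le j\le I_k,$$

with disjoint supports in a fixed ball. Draw $j_k$ uniformly from $\{1,\dots,I_k\}$, independently over $k$. Given these indices, let the data be iid with density $f=f_0+c\sum_ku_{kj_k}$. For small $c>0$ we have $f\ge f_0/2$ and $[f]_r\le L$, so each such iid process belongs to $\mathcal C$.

Fix all indices except $j_k$. The Kullback–Leibler divergences between the $I_k$ possible laws of $(X_1,\dots,X_{n_k})$ are at most $Cn_k\|u_{k1}\|_2^2\le C4^{-k}\log n_k$. By Fano's inequality, any rule identifies $j_k$ with probability at most

$$\frac{C4^{-k}\log n_k+\log2}{\log I_k}\longrightarrow0.$$

An error smaller than $c2^{-k-1}b_k^r$ at all the points $x_{kj}$ would identify $j_k$. So, with probability tending to one, the error at time $n_k$ is at least $c2^{-k-1}b_k^r\ge c2^{k-1}\rho_{n_k}$. This therefore happens infinitely often almost surely, and Fubini's theorem gives fixed indices for which (3.15) holds.

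Finally, let $d=s=1$ and $r=2$. The series defining $f$ in Steps 2 and 4 then converge uniformly together with two derivatives, so $f''$ is bounded and continuous. □

**4. Applications.** Let $d=1$, and let $\varphi$ be the characteristic function of $\varepsilon_0$. We first treat the model

$$X_k=\varepsilon_k+Y_{k-1},\tag{4.1}$$

where $Y_{k-1}$ is a function of $\mathcal F_{k-1}$.

**Corollary 4.1.** *In* (4.1), *suppose that $\varepsilon_0$ has a bounded density and that, for some $0<p\le2$,*

$$\int|\varphi(t)|^2|t|^p\,dt<\infty,\qquad\sum_{k\ge1}\big(E|X_k-X_k^*|^p\big)^{1/2}<\infty.\tag{4.2}$$

*Let $K$ satisfy Condition* 2.1 (ii). *Then, for the bandwidths of Theorem* 3.1, (3.2) *holds almost surely without its last term. If $f$ is uniformly continuous, the same is true of* (3.3) *for the bandwidths of Theorem* 3.1 (ii).

*Proof.* Condition 2.1 (i) holds with $m=1$. The Fourier transform of $p_{1+k}(\cdot|\mathcal F_0)-p_{1+k}(\cdot|\mathcal F_0^*)$ is

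$$\varphi(t)\,E\big(e^{\mathrm itY_k}-e^{\mathrm itY_k^*}\,\big|\,\mathcal F_0,\varepsilon_0'\big),$$

where $Y_k-Y_k^*=X_{k+1}-X_{k+1}^*$. Since $|e^{\mathrm ix}-e^{\mathrm iy}|^2\le4|x-y|^p$, we get $\vartheta_0(k)^2\le CE|X_{k+1}-X_{k+1}^*|^p$. Hence $\Lambda_0(n)\le n(\sum_k\vartheta_0(k))^2=O(n)$. □

The corresponding result in **[20**, Theorem 4.1**]** has an extra factor $1+t^2$ in the integral in (4.2). That factor excludes uniform and exponential innovations, whereas our integral is finite for them when $p<1$.

For example, take such innovations in the threshold autoregression

$$X_k=a\max(X_{k-1},0)+a'\min(X_{k-1},0)+\varepsilon_k,\qquad0<|a|,|a'|<1.$$

Here $E|X_k-X_k^*|^p$ decays geometrically. The density $f$ is the convolution of a bounded density with another density, so it is uniformly continuous. Therefore, for the bandwidths of Theorem 3.1 (ii),

$$\lim_{n\to\infty}\sqrt{\frac{nb_n}{2\log b_n^{-1}}}\,\|f_{n,b_n}-K_{b_n}*f\|_\infty=\sqrt{\kappa\|f\|_\infty}\quad\text{almost surely}.$$

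Next, consider the linear process $X_k=\sum_{i\ge0}a_i\varepsilon_{k-i}$ with centered, square integrable innovations. Suppose that infinitely many $a_i$ are nonzero, that $a_i=O(i^{-(3-\alpha)/2})$ with $1<\alpha<2$, and that $|\varphi(t)|=O(|t|^{-\delta})$ for some $\delta>0$. The innovations need not have a bounded density.

The Fourier transform of the conditional law of $X_j$ given $\mathcal F_0$ is

$$\prod_{i<j}\varphi(a_it)\,\exp\Big(\mathrm it\sum_{i\ge j}a_i\varepsilon_{j-i}\Big).$$

Choose $m$ so large that $\prod_{i<m}|\varphi(a_it)|\le C(1+|t|)^{-4}$. Then Condition 2.1 (i) holds, $f''$ is bounded, and $\vartheta_1(k)\le C|a_{m+k}|$. By (2.4), $\Lambda_1(n)=O(n^\alpha)$.

Let $K$ satisfy Condition 2.1 (ii)–(iii) with $r=2$, and let $\log n/n\le b_n\le1$. For every $\epsilon>0$, Theorem 3.1 and Remark 3.2 give

$$\|f_{n,b_n}-f\|_\infty=O_{\rm a.s.}\Big(\sqrt{\frac{\log n}{nb_n}}+b_n^2\Big)+o_{\rm a.s.}\big(n^{\alpha/2-1}\sqrt{\log n}\,(\log\log n)^{1/2+\epsilon}\big).$$
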